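# Distinct Counts for Arbitrary Aggregations: The Space Needed for Every Workload

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the many distinct count problem, a sketch summarizes a stream of (item, label) pairs. It is later asked how many distinct items carry a label from a given set. We determine how large the sketch must be for every family of such queries.

We define a dimension $\Delta$ of the family and show that accuracy $\varepsilon$ requires $\Omega(\Delta/\varepsilon^2)$ bits. A streaming sketch matches this up to a power of a double logarithm, plus an additive term of $\Delta$ times a polylogarithm. One double logarithm is necessary in general. At CountMin-type accuracy, the leading term is determined up to constants for every family. It is a VC dimension over $\varepsilon^2$ for streaming sketches, and a one-way communication complexity over $\varepsilon^2$ for mergeable sketches. In particular, supporting a binary hierarchy of aggregations costs a streaming sketch only a constant factor, but costs every mergeable sketch a factor proportional to the depth.

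**KEYWORDS:** Distinct counting, mergeable sketches, VC dimension, communication complexity

## 1 INTRODUCTION

Systems that count distinct users or flows usually need many counts. They need them for address prefixes, date ranges, product categories and other filters that are chosen after the data has been seen. A HyperLogLog (HLL) sketch [10] for every filter takes too much memory. A coordinated sample [7] supports every filter, but pays for a whole label with each sampled pair.

Ting [20] formulated the many distinct count problem and proposed Count-HLL, in which all labels share one array of small registers. That work suggests extending the design to hierarchies of aggregations. This raises a general question. Given the aggregations that a system must support, how many bits does it need, and how many of them are the price of mergeability?

We answer this question for arbitrary families of aggregations. The bounds are worst case and allow any overlap between the item sets of different labels.

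### 1.1 Related Work

For one count, the optimal dependence on the accuracy is $\varepsilon^{-2}$ [15, 16]. Giving up mergeability improves the known constants [19]. The shared-register sketches of [20, 21] handle many counts, but come without lower bounds for general sketches.

The closest result is due to Braverman, Krauthgamer and Yang [6]. They treat relative error when each item is its own label. They characterize the space by the *heavy-hitter dimension*, the size of the largest permutation submatrix of the query matrix, up to factors of $\varepsilon^{-2}$ and powers of a logarithm. Our dimension is a layered extension of theirs. It accounts for items with many labels and for the additive error of a bounded-size sketch. Our bounds also capture the product with $\varepsilon^{-2}$ and the logarithmic factors, which are what separate registers from samples.

Threshold queries correspond to windows over out-of-order timestamps. Sampling answers them with $O(\varepsilon^{-2})$ words at each of logarithmically many levels [8]. Smaller sketches are known for in-order streams [5]. Gopalan et al. [12] relate communication complexity to a different task, estimating the mean of a two-party function. We credit individual techniques where they are used.

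### 1.2 The Problem

A dataset is a set of at most $N$ pairs $(x,\ell)$. Items come from a finite universe of size at least $N$, and labels from a finite set $\mathcal L$. The pairs arrive in any order, with repetitions. A *workload* $\mathcal Q$ is a nonempty family of nonempty subsets of $\mathcal L$. For $Q\in\mathcal Q$, let $n_Q$ be the number of distinct items with a label in $Q$.

Fix a width $w=2^h\le N$. For every stream and every $Q\in\mathcal Q$, we require
$$P\big(|\hat n_Q-n_Q|\le\varepsilon\,(n_Q+N/w)\big)\ge 9/10. \tag{1}$$
This is the natural accuracy for a shared array of depth $\varepsilon^{-2}$ and width $w$. For $w=1$ it is a CountMin-type guarantee. For counts above $N/w$ it is a relative guarantee.

A *streaming sketch* is any randomized one-pass algorithm. Its size is the worst-case number of bits kept between updates. Random hash functions are supplied by a free seed, and computation is unrestricted. A sketch is *mergeable* if, as in [20], its state is a function of the seed and the dataset, and the states of two datasets determine the state of their union.

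Let $M=\max\{16,N,|\mathcal L|,|\mathcal Q|,1/\varepsilon\}$. Logarithms are base 2, and $\varepsilon$ is below a small absolute constant. **All lower bounds assume $N\ge w/\varepsilon^2$.**

### 1.3 Results

A *row* is a set of *entries* $(\ell,i)$, where $i\in\{0,\dots,h\}$ is a *level*. Its *register* $\rho(Q)$ is the largest level of an entry whose label lies in $Q$, or $-1$ if there is none. A row is *regular* if, for each $i$, it has at most $w/2^i$ entries of level $i$. A *probe* is a pair $(Q,i)$.

**Definition.** Probes $(Q_1,i_1),\dots,(Q_d,i_d)$ are *shattered* if for every $B\subseteq[d]$ some regular row has
$$\rho(Q_j)=i_j\ \text{ for } j\in B,\qquad \rho(Q_j)<i_j\ \text{ for } j\notin B .$$
The *register dimension* $\Delta=\Delta(\mathcal Q,w)$ is the largest such $d$.

Let $V_a$ be the VC dimension of the sets $\{Q:Q\cap A\neq\emptyset\}$, where $A$ ranges over sets of at most $a$ labels. Using only level 0 shows that $V_a\le\Delta$ for $a\le w$. Counting shattered probes level by level gives $\Delta\le\sum_iV_{w/2^i}$. In particular, $\Delta=V_1$ when $w=1$.

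**Theorem 1 (Every workload).**

(a) *Every sketch satisfying (1) has size $\Omega(\Delta/\varepsilon^2)$.*

(b) *There is a streaming sketch satisfying (1) of size*
$$O\big(\Delta\,\varepsilon^{-2}(\log\log M)^3\big)+\Delta\log^{O(1)}M .$$
*The factor $(\log\log M)^3$ can be dropped if $\Delta\ge w$ and $V_a=O(a\Delta/w)$ for all $a\le w$. This includes every workload when $w=1$.*

(c) *There is a mergeable sketch satisfying (1) of size $O(\Delta\,\varepsilon^{-2}\log M)$.*

Suppose Alice holds $\ell$ and Bob holds $Q$. Alice sends one message, and Bob must decide whether $\ell\in Q$. Let $R=R(\mathcal Q)\ge1$ be the number of bits needed, with public coins and error $1/3$.

**Theorem 2 (Mergeable sketches).** *The smallest mergeable sketch satisfying (1) has size $\Omega(R/\varepsilon^2)$ and $O(wR\log(2w)/\varepsilon^2)$. For $w=1$ its size is $\Theta(R/\varepsilon^2)$ for every workload.*

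So for fixed $w$ and $\varepsilon$, a class of workloads has mergeable sketches of size independent of the number of labels exactly when $R$ is bounded.

**Theorem 3 (Hierarchies, ranges and thresholds).** *Let $\mathcal L=[L]$ with $L$ a power of two. Assume $w\le\sqrt L$, $M=L^{O(1)}$, and that $1/\varepsilon$ exceeds a sufficiently large fixed power of $\log M$. The optimal sizes are as follows.*

| Workload | $\Delta$ | Streaming | Mergeable |
|---|---|---|---|
| Complete binary hierarchy | $\Theta(w)$ | $\Theta(w/\varepsilon^2)$ | $\Theta(w\log L/\varepsilon^2)$ |
| All intervals | $\Theta(w)$ | $\Theta(w/\varepsilon^2)$ | $\Theta(w\log L/\varepsilon^2)$ |
| Thresholds $\{\ell\ge t\}$, with $w=L^{\Omega(1)}$ | $\Theta(\log L)$ | $\Theta(\log L\log\log L/\varepsilon^2)$ | $\Theta(\log^2L/\varepsilon^2)$ |

The last line shows that Theorem 1(b) needs at least one double logarithm, and that Theorem 1(c) needs its logarithm.

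## 2 OVERVIEW

All our sketches keep about $\varepsilon^{-2}$ random rows. Section 3 shows that most rows may be stored with considerable error, since a few accurate rows remove the bias. The remaining task is to store a typical row in about $\Delta$ bits while it keeps changing.

Compressing a row once is a learning problem. The difficulty is that recompressing it after every update can accumulate error. Section 4.2 handles this with a *watch list*, a short, changing list of probes shared by all rows. Each row remembers its answers on the list and infers the others. Probes that start to accumulate error are sampled into the list at increasing rates.

The lower bounds in Section 5 use the fact that a distinct counting sketch must accept further data. By inserting test sets, one can recover from the sketch which items match a query. For a mergeable sketch, this test can be arranged around a single hidden label, which turns the sketch into a communication protocol.

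## 3 ESTIMATION

Let $p_i=w/(2^{i+1}N)$. A *random row* hashes each item $x$ to a uniform $u(x)\in[0,1]$. If $u(x)\le p_0$, the level of $x$ is the largest $i\le h$ with $u(x)\le p_i$, and each pair $(x,\ell)$ contributes the entry $(\ell,i)$. Other items contribute nothing. The expected number of pairs at level at least $i$ is at most $w/2^{i+1}$.

An entry $(\ell,j)$ *hits* the probe $(Q,i)$ if $\ell\in Q$ and $j\ge i$. A random row hits this probe with probability
$$q_i(Q)=1-(1-p_i)^{n_Q}.$$

**Lemma 4.** *Suppose one structure estimates any fixed $q_i(Q)$ within $c\varepsilon$ with probability $0.95$, for a small absolute constant $c$. Suppose an independent structure returns $\rho(Q)$ for one random row with probability $0.98$. Together they satisfy (1).*

*Proof.* Let $i^*$ be the least level with $p_{i^*}n_Q\le1/2$. It exists because $p_h=1/(2N)$, and $1/p_{i^*}\le\max\{2N/w,4n_Q\}$.

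We have $P(\rho(Q)>i^*+7)\le2^{-9}$ and $P(\rho(Q)<i^*-7)\le e^{-32}$. So with probability $0.99$, the level $i=\min\{h,\rho(Q)+7\}$ lies in $[i^*,i^*+14]$. At such a level, $q_i(Q)\le1/2$. Substituting its estimate into $n_Q=\ln(1-q_i(Q))/\ln(1-p_i)$ gives error $O(c\varepsilon/p_i)\le\varepsilon(n_Q+N/w)$. □

The next lemma is a form of multilevel Monte Carlo [11] that allows the errors of different rows to be dependent. Fix a probe, and let $X_r$ indicate that row $r$ hits it. Let $G_1\supseteq\dots\supseteq G_J$ be sets of independent random rows, with $|G_j|=k_j$. Structure $j$ reports a bit $X^j_r$ for each $r\in G_j$. The set $G_{j+1}$ is a uniform subset of $G_j$, chosen independently of the hashes and of structures $1,\dots,j$. Define
$$\hat q=\operatorname{avg}_{G_1}X^1+\sum_{j=2}^J\operatorname{avg}_{G_j}(X^j-X^{j-1}).$$

**Lemma 5 (Bias correction).** *If structure $j$ is wrong on an expected fraction at most $\delta_j$ of its rows, then*
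$$\mathbb E|\hat q-q_i(Q)|\le k_1^{-1/2}+\sum_{j<J}\sqrt{\delta_j/k_{j+1}}+\delta_J .$$

*Proof.* Put $e^j=X^j-X$. Then
$$\hat q=\operatorname{avg}_{G_1}X+\sum_{j<J}\big(\operatorname{avg}_{G_j}e^j-\operatorname{avg}_{G_{j+1}}e^j\big)+\operatorname{avg}_{G_J}e^J .$$
Given $G_j$ and $e^j$, the $j$th summand has mean zero and variance at most $\operatorname{avg}_{G_j}|e^j|/k_{j+1}$. Bound each term separately. □

The *standard choice* is $k_j=\max\{1,k/2^j\}$ and $\delta_j\le4^{-j}$, which gives error $O(k^{-1/2})+\delta_J$. In Section 4, $k=\Theta(\varepsilon^{-2})$ is a sufficiently large power of two. Markov's inequality then gives the accuracy required by Lemma 4.

## 4 SKETCH CONSTRUCTION

Call a level $i$ *low* if $w/2^i>\Delta$, and *high* otherwise. Every structure below has a fixed capacity. If that capacity is exceeded, it enters an absorbing failure state.

### 4.1 Mergeable constructions

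Let $Y$ be the set of probes at low levels, so $|Y|\le M^2$. For each possible entry, take the set of probes in $Y$ that it misses. Call a subset of $Y$ *closed* if it is an intersection of such sets, counting $Y$ itself. Let $\operatorname{cl}(P)$ be the smallest closed set containing $P$. A row that misses every probe in $P$ misses every probe in $\operatorname{cl}(P)$.

**Lemma 6.** *Every $P\subseteq Y$ has a subset of at most $\Delta$ probes with the same closure. Hence there are at most $(|Y|+1)^\Delta$ closed sets.*

*Proof.* Take a minimal subset with the same closure. None of its members $(Q_j,i_j)$ is in the closure of the others. So for each $j$, some entry hits $(Q_j,i_j)$ and misses the others. Lowering that entry's level to $i_j$ preserves this property.

Suppose there were $\Delta+1$ such probes. Every subset of their $\Delta+1$ entries would be a regular row, since the levels are low. These rows would shatter the probes, a contradiction. □

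*Proof of Theorem 1(c).* Store a row as the closed set of low probes it misses, together with its entries at high levels. The expected number of such entries is at most $\Delta/2$. So this *exact row* takes $O(\Delta\log M)$ bits in expectation, and it determines all registers. Two exact rows merge by intersection and union.

Keep $k+1$ exact rows, with total capacity 100 times the bound on the expected size, and apply Lemma 4. The number of stored entries grows with the dataset, so the failure state is compatible with merging. □

*Proof of the upper bound in Theorem 2.* Use the standard choice with $J=\log k$. Structure $j$ fixes the coins of a membership protocol with error $4^{-j}/w$. By repetition, its messages have $O(jR\log(2w))$ bits. Each row stores the set of (message, level) pairs of its entries, and these sets merge by union.

A row is wrong on a probe only if one of its messages is wrong on $Q$. This has probability at most $4^{-j}$. The expected total size is
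$$\sum_jO(k_j\,w\,jR\log(2w))=O(kwR\log(2w)).$$
Store the extra row of Lemma 4 in the same way, with message error $0.01/w$, and impose a capacity as before. □

### 4.2 Low levels: the watch list

Assume $Y\ne\emptyset$. For a random row, let $F(t)$ be the closed set of probes missed by the contribution of the $t$th pair. The row then misses exactly $C(t)=F(1)\cap\dots\cap F(t)$. Given lists $P(t)\subseteq Y$, a row *follows* them by storing
$$\hat C(0)=Y,\qquad \hat C(t)=\operatorname{cl}\big(\hat C(t-1)\cap F(t)\cap P(t)\big). \tag{2}$$

By induction, $\hat C(t)\subseteq C(t)$, and larger lists give larger sets $\hat C(t)$. The *loss* of a probe $y$ at time $t$ is the probability, over an independent random row, that $y\in C(t)\setminus\hat C(t)$.

One step of (2) is the closure algorithm of learning theory [14]. We control its repeated use by an argument in the style of the layered induction of [1].

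**Lemma 7 (Watch list).** *A streaming procedure with $O(\Delta\log^7M)$ bits maintains lists of $O(\Delta\log^4M)$ probes. For every stream, with probability $0.99$, every probe has loss at most $1/\log M$ at all times.*

*Proof.* For a large constant $C_0$, set
$$\Lambda=\lfloor\log|Y|\rfloor+1,\quad \gamma=\frac1{3\Lambda\log M},\quad m=\frac{C_0\Delta\log M}{\gamma},\quad b_j=\frac{|Y|}{2^j}.$$

There are stages $j=0,\dots,\Lambda-1$. Stage $j$ has a random set $\Gamma_j$, given by the seed, which contains each probe independently with probability $\min\{1,m/b_j\}$. It also has its own $\lceil C_0\gamma^{-2}\log M\rceil$ independent *pilot rows*. At each time $t\ge1$, put $Y_0(t)=Y$ and run the stages in order.

> **Stage $j$ at time $t$.**
> 1. Set $P_j(t)=\bigcup_{j'\le j}\big(Y_{j'}(t)\cap\Gamma_{j'}\big)$.
> 2. Each pilot row of this stage updates $C(t)$, and the set $\hat C_j(t)$ obtained by following the lists $P_j$.
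> 3. Let $Y_{j+1}(t)$ consist of those $y\in Y_j(t)$ that lie in $C(t)\setminus\hat C_j(t)$ for more than a fraction $(3j+2)\gamma$ of these pilots.

The output list is $P_{\Lambda-1}(t)$. It is determined by the seed and the current pilot states, which take $O(\Delta\log^7M)$ bits. A repeated pair changes no list and no row, by induction on $j$. We may therefore assume $t\le N$.

Let $\lambda_j(y,t)$ be the loss under the lists $P_j$. These lists are independent of the pilots of stage $j$. By Hoeffding's inequality and a union bound, with probability $0.995$ all the pilot fractions are within $\gamma$ of the corresponding losses. Losses do not increase with $j$, so on this event
$$y\notin Y_j(t)\ \Rightarrow\ \lambda_{j-1}(y,t)\le3j\gamma,\qquad y\in Y_{j+1}(t)\ \Rightarrow\ \lambda_j(y,t)>(3j+1)\gamma. \tag{3}$$

We prove by induction that $|Y_j(t)|\le b_j$ for all $t$. This is true for $j=0$. Condition on the stages before $j$, and fix $t$. For $y\in Y_j(t)$, let $s(y)\ge1$ be the start of its current uninterrupted stay in $Y_j$. For an independent random row, define
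$$Z=\{y\in Y_j(t)\cap C(t):\ y\in\hat C_{j-1}(s(y)-1)\},$$
where the last condition is vacuous if $s(y)=1$. The set $Z$ does not depend on $\Gamma_j$.

Consider $y\in Z\cap\Gamma_j$. It belongs to $\hat C_j(s(y)-1)$. At every time from $s(y)$ to $t$, it is on the list and is not hit. Hence $y\in\hat C_j(t)$. Since $\hat C_j(t)$ is closed,
$$\operatorname{cl}(Z\cap\Gamma_j)\subseteq\hat C_j(t).$$

If instead $y\in Y_j(t)\cap C(t)$ lies outside $Z$, then it was already lost under $P_{j-1}$ at time $s(y)-1$. At that time it was outside $Y_j$, so by (3) this has probability at most $3j\gamma$. Thus every $y\in Y_j(t)$ satisfies
$$\lambda_j(y,t)\le3j\gamma+P_{\rm row}\big(y\in Z\setminus\operatorname{cl}(Z\cap\Gamma_j)\big).$$
Summing over $Y_{j+1}(t)$ and using (3) again gives
$$\gamma\,|Y_{j+1}(t)|\le\mathbb E_{\rm row}\,|Z\setminus\operatorname{cl}(Z\cap\Gamma_j)|. \tag{4}$$

Call a row *bad* if the set on the right has more than $\gamma b_j/4$ elements. In that case $\Gamma_j$ avoids $Z\setminus K$ for some closed $K$ with $|Z\setminus K|>\gamma b_j/4$. For a fixed row, Lemma 6 bounds the probability of this by
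$$(|Y|+1)^\Delta e^{-\gamma m/4}\le M^{-10}.$$
By Markov's inequality, except with probability $4M^{-10}/\gamma$ over $\Gamma_j$, a random row is bad with probability at most $\gamma/4$. Since $|Z|\le b_j$, the right side of (4) is then at most $\gamma b_j/2$. This gives $|Y_{j+1}(t)|\le b_{j+1}$.

A Chernoff bound also gives $|Y_j(t)\cap\Gamma_j|\le2m$, except with probability $e^{-m/3}$. Summed over $j$ and $t$, these two failure probabilities total less than $0.005$.

So the list has at most $2m\Lambda$ probes, and $Y_\Lambda(t)$ is empty because $b_\Lambda<1$. By (3), every loss is at most $3\Lambda\gamma=1/\log M$. □

Now let $k$ independent rows follow the watch list. By Lemma 6, each is specified by at most $\Delta$ members of the current list. This takes
$$\log\binom{O(\Delta\log^4M)}{\le\Delta}=O(\Delta\log\log M)$$
bits. Also store $C(t)$ exactly for a random subset of $\lceil k/\log M\rceil$ of these rows. Lemma 5, with $J=2$, $\delta_1=1/\log M$ and $\delta_2=0$, gives error $O(k^{-1/2})$ for each low probe. All the low levels together cost
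$$O(k\Delta\log\log M+\Delta\log^7M). \tag{5}$$

### 4.3 High levels: recoding labels

At high levels there are few enough sampled pairs to remove duplicates by fingerprinting. We then replace labels by cheaper substitutes. The next lemma follows the VC coding idea of Kremer, Nisan and Ron [17].

Given a list $P$ of queries, the *pattern* of a label set records which queries of $P$ it meets. Its *substitute* is a fixed smallest label set with the same pattern.

**Lemma 8.** *Let $0<\delta\le1/2$. For any finite collection of sets of at most $a$ labels, there is a random list of $O((V_a/\delta)\log(1/\delta))$ queries with the following property. For every $Q$, substitution changes whether a set meets $Q$ for an expected fraction at most $\delta$ of the sets. Given the list, a pattern takes $O(V_a\log(1/\delta))$ bits.*

*Proof.* We use the following bound from [4]. For a class of VC dimension $V$, any target in the class and any distribution, $O((V/\delta)\log(1/\delta))$ samples ensure that, with probability $1-\delta/2$, every consistent hypothesis in the class has error at most $\delta/2$.

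Thus, against any distribution on $Q$, a list sampled from that distribution changes an expected fraction at most $\delta$. The minimax theorem gives one distribution on lists that works for every $Q$. Sauer's lemma bounds the number of patterns by $(e|P|/V_a)^{V_a}$. □

For a power of two $a$, let
$$U_a=a+\sum_{a'\in\{1,2,4,\dots,a\}}V_{a'}\log(2a/a').$$

**Lemma 9 (Label store).** *Let $K\le M^{O(1)}$ and $a\le w$ be powers of two, and let $0<\delta\le1/2$. Consider a stream of records $(r,x,\ell)$ with $r\in[K]$, of which at most $s=Ka$ are distinct. A structure of size*
$$O(KU_a\log(1/\delta))+\Delta(\delta^{-1}\log M)^{O(1)}$$
*reports, for any fixed $Q$, which rows $r$ have a record with label in $Q$. The expected number of wrong rows is at most $\delta K$.*

*Proof.* Hash records to $\lceil2s/\delta\rceil$ values, and store the set of values seen in $O(s\log(1/\delta))$ bits. Accept a record only if its value is new. A row with a record in $Q$ has no such record accepted with probability at most $\delta/2$.

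Organize the accepted records by merge-and-reduce [3]. Let $b_0$ be the largest power of two not exceeding $\max\{1,s/\log M\}$. An exact buffer of $O(s)$ bits collects the pairs $(r,\ell)$ of $b_0$ records, which then form a block of size $b_0$. Two blocks of size $b$ are decoded and combined into one block of size $2b$.

To encode a block of size $b$, split each row's labels into chunks of $\max\{1,b/K\}$ labels, allowing one smaller chunk per row. Substitution never increases the number of labels, so there are at most $\min\{b,2K\}$ chunks. Apply Lemma 8 with fresh coins and error $\delta_b=\delta(b/s)^2/8$. Store the list, the patterns, and the number of chunks in each row.

At most $s/b$ blocks of size $b$ are ever created. So the expected number of substitutions that change an answer on $Q$ is at most
$$\sum_b(s/b)\,2K\delta_b\le\delta K/2 .$$
Together with the fingerprint errors, this gives the stated accuracy.

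At most one block of each size is stored at a time. The chunk counts take $O(b\log(2K/b))$ bits for $b\le K$ and $O(K)$ bits for larger $b$, which totals $O(s)$. The patterns for all sizes $b\le K$ take
$$\sum_{b\le K}O\big(bV_1\log(2s/(b\delta))\big)=O\big(KV_1\log(2a/\delta)\big)$$
bits. Those for size $b=Ka'$ take $O(KV_{a'}\log(2a/(a'\delta)))$ bits. Finally, $\delta_b\ge\delta/(32\log^2M)$, so the lists fit in the additive term. □

*Proof of Theorem 1(b).* Fix a high level $i$, and let $a=w/2^i$. A pair $(x,\ell)$ gives the record $(r,x,\ell)$ whenever $x$ has level at least $i$ in row $r$. Use the standard choice in Lemma 5. Let $t_j$ be the least power of two that is at least $64j^2$, and let $J=O(\log\log M)$ be the least index with $2^J\ge t_J\log M$.

For $j<J$, structure $j$ is a label store with $K=t_jk_j$ and $\delta=4^{-j}/t_j$, whose extra rows stay empty. Structure $J$ stores up to $t_Jk_Ja$ pairs $(r,\ell)$ exactly.

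The rows of $G_j$ produce at most $k_ja/2$ distinct records in expectation. Hence the probability that any structure receives more than its capacity is at most $\sum_j1/(2t_j)<0.02$. For the analysis, replace the reports of such a structure by the true bits and apply Lemma 5. This changes the estimate only on that event.

The size for this level is $O(kU_a)+\Delta\log^{O(1)}M$, because $\sum_j t_j\,j\,2^{-j}=O(1)$.

Let $a^*$ be the largest power of two not exceeding $\min\{w,\Delta\}$. Summing over the high levels,
$$\sum_{a\le a^*}U_a=O\Big(a^*+\sum_{d=0}^{\log a^*}(d+1)^2\,V_{a^*/2^d}\Big). \tag{6}$$
Counting label sets gives $V_a\le2a\log M$. Hence $V_{a^*/2^d}\le\Delta\min\{1,2^{1-d}\log M\}$, and (6) is $O(\Delta(\log\log M)^3)$. Add (5) and one exact row, and apply Lemma 4.

If $\Delta\ge w$, there are no low levels. If also $V_a=O(a\Delta/w)$, then (6) is $O(\Delta)$. □

## 5 LIMITATIONS OF ALL SKETCHES

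### 5.1 Reconstruction

In this section, $k=\lfloor c/\varepsilon^2\rfloor$ for a small constant $c\le1/32$. Put $\beta=\lfloor N/(32wk)\rfloor\ge1$ and $\beta_i=\beta\lceil(3/2)^i\rceil$. For each level $i$ and each *slot* $r\in[2k]$, reserve a disjoint *group* $(i,r)$ of $\beta_i$ items. To give a label to a group means to insert that label with each of its items. We have
$$\sum_{j\le i}\beta_j\le6\beta_i,\qquad 12k\beta_h\le \frac N2,\qquad 2k\sum_i\frac w{2^i}\beta_i\le \frac N2,\qquad \frac Nw\le64k\beta. \tag{7}$$

Call a stream *admissible* if it consists of giving at most $w/2^i$ distinct labels to each group of level $i$. By (7), it contains at most $N/2$ distinct pairs.

The next lemma is a reconstruction argument in the style of [9, 15]. Geometric weights were used for windows in [5].

**Lemma 10.** *Fix $\eta>0$, and let $c$ and $\varepsilon$ be small enough. Take an admissible stream and a probe $(Q,i)$ such that no group above level $i$ has a label in $Q$. Let $T$ be a set of $k$ slots, and let $Z\subseteq T$ consist of those $r$ for which group $(i,r)$ has a label in $Q$. From $(Q,i,T)$ and $O(1)$ independent copies of a sketch satisfying (1), one can compute $\hat Z$ with $\mathbb E|\hat Z\triangle Z|\le\eta k$.*

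*Proof.* Use medians to reduce the failure probability to $\eta/6$. Choose $B\subseteq T$ uniformly. Continue the stream by giving a label in $Q$ to all groups below level $i$, and to the groups $(i,r)$ with $r\in B$ or $r\notin T$. There are still at most $N$ pairs, and now
$$n_Q=2k\sum_{j<i}\beta_j+\beta_i\,(k+|Z\cup B|)\le12k\beta_i .$$
So the sketch yields an estimate $g$ of $|Z\cup B|$ with error at most $e=76\varepsilon k$, except with probability $\eta/6$.

Fix the seed and the state before the continuation. Call $z\subseteq T$ *plausible* if $\big|g-|z\cup B|\big|\le e$ with probability at least $2/3$ over $B$ and any fresh coins. By Markov's inequality, $Z$ is plausible except with probability $\eta/2$. Output a plausible set if there is one.

Suppose $z$ and $z'$ are plausible and $d=|z\triangle z'|>0$. The difference $|z\cup B|-|z'\cup B|$ lies in $[-2e,2e]$ with probability at least $1/3$. It is a shifted $\mathrm{Binomial}(d,1/2)$ variable, whose atoms are at most $d^{-1/2}$. Therefore $d\le9(4e+1)^2$. Since $e\le76\sqrt{ck}$, this is at most $\eta k/2$ for small $c$ and large $k$. □

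Below, $S$ denotes the total size of the $O(1)$ copies, and $H_2$ is the binary entropy function.

*Proof of Theorem 1(a).* Fix $\Delta$ shattered probes. For each $r\in[k]$, independently choose a uniform subset of them, and a regular row realizing that subset. For each entry $(\ell,i)$ of this row, give $\ell$ to group $(i,r)$.

Lemma 10 applies to each probe, with $T=[k]$ and $\eta=1/4$. It recovers $k\Delta$ independent uniform bits with expected error rate at most $1/4$. Fano's inequality gives $S\ge(1-H_2(1/4))\,k\Delta$. □

### 5.2 The cost of mergeability

Say that $\mathcal Q$ contains $m$ *separated copies* of a workload $\mathcal Q_0$ if there are label sets $\mathcal L_v$, query sets $\mathcal Q_v\subseteq\mathcal Q$ and levels $i_v$, for $v\in[m]$, such that:

- the membership relation between $\mathcal L_v$ and $\mathcal Q_v$ is that of $\mathcal Q_0$;
- at most $w/2^i$ copies have level $i$;
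- if $v\ne v'$ and $i_v\ge i_{v'}$, no label of $\mathcal L_v$ lies in a query of $\mathcal Q_{v'}$.

**Theorem 11.** *In this case, every mergeable sketch satisfying (1) has size $\Omega(mR(\mathcal Q_0)/\varepsilon^2)$.*

Taking $m=1$ and $\mathcal Q_0=\mathcal Q$ completes the proof of Theorem 2.

*Proof.* Let $\pi$ be any distribution on the label–query pairs of $\mathcal Q_0$. For each copy $v$, independently choose $k+1$ slots uniformly. Give their groups at level $i_v$ independent labels of $\mathcal L_v$, drawn from the label marginal of $\pi$. Let $\sigma$ be the sketch of this dataset.

Choose one of the $m(k+1)$ labeled positions $(v,r)$ uniformly. Let $\ell$ be its label, and draw $Q\in\mathcal Q_v$ from $\pi$ given $\ell$. Let $W$ consist of the seed, the chosen slots and $(v,r)$. Then $(\ell,Q)$ has law $\pi$ and is independent of $W$. Since the labels are independent,
$$I(\ell;\sigma\mid W)\le\frac S{m(k+1)} . \tag{8}$$

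Bob can decide whether $\ell\in Q$ from $(\sigma,W,Q)$ as follows. He gives the $k-1$ unused slots of copy $v$ independent labels drawn from $\pi$ given $Q$, and merges these into $\sigma$. Let $T$ consist of those slots and $r$, and let $\mathcal D$ be the resulting dataset.

Given $(v,T,Q)$, the $k$ labels of copy $v$ in $T$ are independent and identically distributed. So $r$ is uniform on $T$ given $(\mathcal D,v,T,Q)$ and the seed. By mergeability, Bob's new state depends only on $\mathcal D$ and the seed, so it says nothing more about $r$. Lemma 10 with $\eta=1/6$ therefore gives him the bit of slot $r$ with error at most $1/6$.

We now compress $\sigma$. Harsha et al. [13] show that for finite random variables $(X,Y)$, Alice holding $X$ can make Bob sample exactly from the law of $Y$ given $X$. She uses public coins and one message of expected length $O(I(X;Y)+1)$. Apply this to $(\ell,\sigma)$, with $W$ public. It preserves the joint law with $Q$, because $\sigma$ is independent of $Q$ given $(\ell,W)$. Cut the message off at six times its expected length.

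By (8), we obtain a protocol of cost $O(S/(mk)+1)$ with error at most $1/3$ under $\pi$. Since $\pi$ was arbitrary, the minimax theorem gives $R(\mathcal Q_0)=O(S/(mk)+1)$.

Finally, choosing one query and one of its labels in each copy shows that $\Delta\ge m$. So $S=\Omega(mk)$ by Theorem 1(a), which absorbs the additive 1. □

### 5.3 A double logarithm is necessary

**Theorem 12.** *For threshold queries on $L\ge w$ labels, with $w$ sufficiently large, every streaming sketch satisfying (1) has size $\Omega(\varepsilon^{-2}\log w\log\log w)$.*

A label can be read as an expiry time. The hard stream gives groups lifetimes on $\Theta(\log w)$ different scales. To stay accurate as time advances, the sketch must remember the scale of a typical group. The proof is in the appendix.

## 6 HIERARCHIES, RANGES AND THRESHOLDS

*Proof of Theorem 3.* In augmented indexing, Alice has a string of $d$ bits. Bob knows a prefix of it and must output the next bit. One-way protocols with error $1/3$ need $\Omega(d)$ bits [2, 18]. Bob's question is membership in a dyadic interval, and it is also a threshold comparison. So all three workloads have $R=\Omega(d)$ on $2^d$ labels.

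*Hierarchies and intervals.* If three intervals share a point, one of them lies in the union of the other two. Hence a label lies in at most two members of a shattered family, and $V_a\le2a$. This gives $\Delta\le4w$. The $w$ subtrees at depth $\log w$ are separated copies at level 0, each with at least $\sqrt L$ labels. In particular, $\Delta\ge w$.

Theorem 1(a) and (b) now give the streaming bounds. Theorem 1(c) and Theorem 11 give the mergeable bounds.

*Thresholds.* The queries are nested, so $V_a=1$ and $\Delta\le h+1$. Split the labels into $h+1$ nearly equal ranges, one per level, and give smaller labels to higher levels. This yields $h+1$ separated copies of the threshold workload on $\lfloor L/(h+1)\rfloor$ labels. So $\Delta=h+1$, and the mergeable bounds follow as before.

For streaming, the sum (6) is $O(\Delta)$, so (5) dominates and gives the upper bound. Theorem 12 matches it. □

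## 7 DISCUSSION

The register dimension determines the space needed for any workload, to within doubly logarithmic factors once $1/\varepsilon$ exceeds a polylogarithm. At width one, the role of mergeability is exact up to constants. The quantity $V_1$ is the one-way complexity of membership under product distributions [17], while $R$ is its complexity under all distributions. A streaming sketch pays the first, and a mergeable sketch pays the second.

Our constructions bound memory, but they are not time efficient, and they take the capacity $N$ as given. The worst-case streaming overhead lies between $\log\log M$ and its cube, and we do not determine the exponent. We also leave open a constant-factor characterization of mergeable sketches at every width, and whether Theorem 11 holds for summaries whose state may depend on the order of merges.

## A PROOF OF THEOREM 12

**The stream.** Let $h'=\lfloor h/2\rfloor$, and let $J$ be the largest power of two not exceeding $h/2$. We use the groups $u=(i,r)$ with $i\le h'$ and $r\in[k]$. A clock runs through $t=0,\dots,2^J-1$. For $0\le s<J$, a dyadic interval of clock values of length $2^s$ has *scale* $s$.

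Define $p$ by $(1-p)^J=1/2$, so that $1/2\le Jp\le1$. Each dyadic interval is *active* for each group independently with probability $p$. Let $o_i=1+(h'-i)2^J$. When the clock reaches the start of an interval $D$ that is active for $(i,r)$, give that group the label $o_i+\max D$.

All labels are at most $(h'+1)2^J\le w$. Each group gets at most $2^J\le w/2^i$ distinct labels, so the stream is admissible.

Let $\sigma_t$ be the state after clock step $t$. Let $A_u(t)$ be the set of scales of the intervals that contain $t$ and are active for $u$. After step $t$, a group $u$ of level $i$ has a label at least $o_i+t$ exactly when $A_u(t)\neq\emptyset$. No group above level $i$ has such a label. So Lemma 10 gives a guess for whether $A_u(t)\ne\emptyset$, computed from $(\sigma_t,t,u)$ and the seed.

Let $\mathrm{Err}_u(t)$ be the event that this guess is wrong. From now on, $u$ and $t$ are independent and uniform. Taking $\eta=2^{-13}$, we have $P(\mathrm{Err}_u(t))\le\eta$.

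**Reduction to one bit.** Let $O$ consist of $u$, $t$ and the seed. At a fixed time, the sets $A_u(t)$ of different groups are independent. Therefore
$$S\ge(h'+1)\,k\;I(A_u(t);\sigma_t\mid O).$$

Let $E$ be the event that $A_u(t)$ is a singleton $\{s\}$. It has probability $Jp(1-p)^{J-1}\ge1/4$. Given $E$, the scale $s$ is uniform and independent of $O$. Thus it suffices to prove
$$I(s;\sigma_t\mid O,E)=\Omega(\log J).$$

Fix $d\in\{2,4,\dots,J\}$, and partition the scales into consecutive windows of length $d$. Let $W$ be the window containing $s$. Let $a=a_W$ be the largest scale in the lower half of $W$, and let $b=\mathbf 1[s>a]$. By the chain rule over the binary digits of $s$, it suffices to show that for each $d$,
$$I(b;\sigma_t\mid O,E,W)=\Omega(1). \tag{9}$$

**Running the clock forward.** Let $\Phi$ contain the activations of all intervals that start after $t$, together with the sketch's later coins. Given $O$, it is independent of $(\sigma_t,A_u(t))$. So conditioning on $\Phi$ does not change the left side of (9).

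Call the situation *clean* if binary digit $a$ of $t$ is zero, and no interval of scale at most $a$ containing $t'=t+2^a$ is active for $u$. Those intervals all start after $t$. Hence cleanness is determined by $(O,W,\Phi)$, and it has probability at least $1/4$ given $E$.

When digit $a$ of $t$ is zero, $t$ and $t'$ lie in the same interval exactly at the scales above $a$. So on $E$, in a clean situation, $A_u(t')\ne\emptyset$ exactly when $b=1$. From $\sigma_t$ and $\Phi$ we can compute $\sigma_{t'}$, and hence a guess for $b$. This guess is wrong only on $\mathrm{Err}_u(t')$.

**Bounding the error.** For a clock value $\tau$, let $K(\tau)$ count the windows $W$ for which digit $a_W$ of $\tau$ is one and $A_u(\tau-2^{a_W})$ meets $W$. Different windows involve disjoint scales. So given $\tau$, the count $K(\tau)$ is a sum of independent indicators with total mean at most $Jp\le1$. It follows that $\mathbb EK(\tau)^2\le2$.

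Sum over the windows, and substitute $\tau=t+2^{a_W}$ in each term. With $\tau$ uniform, the Cauchy–Schwarz inequality gives
$$P\big(E,\ \text{clean},\ \mathrm{Err}_u(t')\big)\le\mathbb E\big[K(\tau)\,\mathbf 1_{\mathrm{Err}_u(\tau)}\big]\le\sqrt{2\eta}=\frac1{64}.$$

Since $P(E,\text{clean})\ge1/16$, the guess for $b$ has error at most $1/4$ given $E$ and cleanness. The bit $b$ is uniform given $(O,E,W,\Phi)$. Fano's inequality therefore bounds the information in (9) below by $\frac14(1-H_2(1/4))$.

Hence $S=\Omega(hk\log J)=\Omega(\varepsilon^{-2}\log w\log\log w)$. □
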